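\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\par\textit{Proof:}}{\hfill$\square$\par\medskip}

\newcommand{\rv}[1]{\boldsymbol{#1}}
\newcommand{\tp}{\mathrm{T}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\QL}{Q_{\Lambda}}

\title{\LARGE\bf The low-rate cost of dither-blind lattice coding for MIMO LQG control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work we ask how much the time-invariant architecture of Cuvelier, Tanaka, and Heath for linear-quadratic-Gaussian (LQG) control can gain from a better dithered quantizer. Let $m$ be the plant dimension and $\cR$ the directed information bound. For every plant, a suitable lattice and one fixed prefix-free code achieve a bitrate of $\cR+O(1+\sqrt{m\cR\ln(2+m/\cR)})$. We prove that this order is optimal at low rates per dimension, for plants with a near-identity system matrix and a well-conditioned cost. The lower bound keeps the Kalman filter structure of the architecture. It holds for every lattice, cell, dither, and time-invariant measurement matrix, and for every lossless coder that ignores the current dither, even one with unlimited memory. On these plants, the uniform quantizer and the lattices with the best space-filling properties can both miss the optimum by unbounded factors.
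\end{abstract}

\section{Introduction}
In this work, we study the number of bits that a lattice quantizer in a feedback loop must send to meet a constraint on LQG cost. Our starting point is the architecture of Cuvelier, Tanaka, and Heath \cite{source} for multiple-input multiple-output (MIMO) plants. Their encoder forms a linear measurement of the Kalman prediction error, adds a dither, and rounds the result. It then applies a prefix-free code that is the same at every timestep. The code does not depend on the dither, and we call such coding \textit{dither-blind}.

For an $m$-dimensional plant, the bitrate guaranteed in \cite{source} is about $\cR+2+1.26m$, where $\cR$ is the directed information (DI) lower bound. The authors suggest more sophisticated quantization as a way to reduce the last term. That term matters most when $\cR\ll m$, as happens when a large plant is sampled quickly. If the code were allowed to use the dither, a good $m$-dimensional lattice would reduce the overhead to $O(\ln m)$ \cite{zf92,zf96}.

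We show that dither-blind coding obeys a different law. For plants with slow dynamics and a well-conditioned cost, at low rates per dimension, the least bitrate over all dithered lattice quantizers has order
\begin{equation}\label{eq:law}
1+\sqrt{m\cR\ln(2+m/\cR)}.
\end{equation}
The precise assumptions are in Corollary~\ref{cor:order}. For example, $m$ integrators can have $\cR<1$ while the best design needs $\Theta(\sqrt{m\ln m})$ bits per step. The order (\ref{eq:law}) is attained with one fixed code and a product of lattices of dimension about $\ln(2+m/\cR)$. Table~\ref{tab} compares this choice with the two obvious ones.

Our lower bound concerns this architecture. It does not apply to undithered schemes, to time-varying measurement matrices, or to codes that use the current dither.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|}
\hline
Quantizer & Least bitrate\\ \hline\hline
Uniform, with the dither of \cite{source} & $\Omega(m\ln D/\sqrt{D})$\\ \hline
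Total space-filling loss $O(\ln m)$ & $\Omega(m)$\\ \hline
Best lattice, cell, and dither & $\Theta(m\sqrt{\ln D/D})$\\ \hline
\end{tabular}
\caption{Dither-blind bitrates under assumption (\ref{eq:slow}), for bounded $\kappa$ and $2\le D\le m/\ln m$. Here $\cR=\Theta(m/D)$.}
\label{tab}
\end{table}

\subsection{Related Work}
Entropy-coded dithered quantization is due to Ziv \cite{ziv} and Zamir and Feder \cite{zf92}, whose rates are entropies conditioned on the dither. It was applied to minimum bitrate control in \cite{silva}. For MIMO plants, the DI bound was computed in \cite{sdp} and approached to within about $0.755m+1$ bits in \cite{tanaka}. Kostina and Hassibi \cite{kh} obtained an $O(\ln m)$ gap at high rate without dither. Atay, Chandrasekaran, and Kostina \cite{atay} obtained a gap logarithmic in the DI for general systems over finite horizons. The codes in these control schemes vary with time, with past messages, or with the dither. Fixed dither-blind codes were analyzed in \cite{source,jsait}, and adaptive ones in \cite{online}. These guarantees have overheads linear in $m$. We know of no published result that determines the low-rate order for dither-blind coding over all lattices.

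The closest result in quantization theory is that of Marco and Neuhoff \cite{marco}. For a uniform scalar quantizer and two Gaussian inputs that differ by about $\sigma$, they found that the entropy of one output given the other has order $\sigma\ln(1/\sigma)$. Our results show that, in the dithered setting, vector quantization reduces the logarithm to its square root and no further.

Our achievability proof uses cells of small surface area. Their use for noise-resistant rounding comes from \cite{korw}; see \cite{nr} for convex tiles. We obtain them from a second moment estimate of Ordentlich \cite{ord}. In the lower bound, the change of variables in Lemma~\ref{lem:product} adapts Rioul's proof of the entropy power inequality \cite{rioul}. The main new step is (\ref{eq:double}), which shows that subadditivity of the output entropy is strict by a definite amount at each scale.

\subsection{Notation}
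Random variables are in boldface, and $\rv{q}^t=(\rv{q}_0,\dots,\rv{q}_t)$. Entropy $H$, differential entropy $h$, and mutual information are in nats. Codeword lengths $\ell(\cdot)$ and bitrates are in bits. We write $\lVert\cdot\rVert$ for the Euclidean and spectral norms, $\mathrm{sv}_i(M)$ for the $i$th largest singular value of $M$, and $\mathcal{B}^k$ for the open unit ball of $\mathbb{R}^k$. The letter $c$ denotes a positive absolute constant that may change between occurrences. Constants in $O(\cdot)$ are absolute unless stated otherwise.

\section{System Model and Problem Formulation}
The plant is $\rv{x}_{t+1}=A\rv{x}_t+B\rv{u}_t+\rv{w}_t$, with $\rv{x}_t\in\mathbb{R}^m$. The noise is IID $\mathcal{N}(0,W)$ with $W\succ0$, and $\rv{x}_0$ is an independent zero-mean Gaussian vector. The control cost is the long-run average of $\EE[\rv{x}_{t+1}^{\tp}Q\rv{x}_{t+1}+\rv{u}_t^{\tp}\Phi\rv{u}_t]$, where $Q\succeq0$ and $\Phi\succ0$. As in \cite{source}, we assume that the control Riccati equation has a stabilizing solution $S$. Let $K=-(B^{\tp}SB+\Phi)^{-1}B^{\tp}SA$ and $\Theta=K^{\tp}(B^{\tp}SB+\Phi)K$.

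Fix a cost limit $\gamma>\Tr(WS)$. For $P\succ0$ write $P_+=APA^{\tp}+W$. Call $P$ \textit{feasible} if $P\preceq P_+$ and $\Tr(\Theta P)+\Tr(WS)\le\gamma$. The DI bound \cite{sdp,jsait} is
\begin{equation}\label{eq:R}
\cR=\cR(\gamma)=\inf_{P\text{ feasible}}\ \frac12\log_2\frac{\det P_+}{\det P}.
\end{equation}

A \textit{design} consists of the following three items.

\textit{1) A quantizer.} Choose a dimension $n$, a full-rank lattice $\Lambda\subset\mathbb{R}^n$, and a bounded Borel set $\cV$ with centroid zero whose lattice translates partition $\mathbb{R}^n$. The cell $\cV$ need not be convex or connected. Let $\QL(y)$ be the lattice point such that $[y]=y-\QL(y)\in\cV$. Let $N$ be the covariance of the uniform law on $\cV$. The total space-filling loss is
\[
\delta=\tfrac12\ln\det(2\pi eN)-\ln\vol(\cV)>0.
\]

\textit{2) A dither.} This is an IID sequence $\{\rv{d}_t\}$, independent of $\rv{x}_0$ and $\{\rv{w}_t\}$, such that $[\rv{d}_t]$ is uniform on $\cV$.

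\textit{3) A measurement matrix.} This is a $C\in\mathbb{R}^{n\times m}$ such that, for some feasible $P$,
\begin{equation}\label{eq:C}
C^{\tp}N^{-1}C=P^{-1}-P_+^{-1}.
\end{equation}
We do not require that $P$ minimize (\ref{eq:R}).

The loop operates as in \cite{source}. Let $J=P_+C^{\tp}(CP_+C^{\tp}+N)^{-1}$ be the Kalman gain, and set $\bar{\rv{x}}_{0|-1}=0$. Then
\begin{align*}
\rv{e}_t&=\rv{x}_t-\bar{\rv{x}}_{t|t-1},\qquad \rv{q}_t=\QL(C\rv{e}_t+\rv{d}_t),\\
\bar{\rv{x}}_{t|t}&=\bar{\rv{x}}_{t|t-1}+J(\rv{q}_t-\rv{d}_t),\qquad \rv{u}_t=K\bar{\rv{x}}_{t|t},
\end{align*}
and $\bar{\rv{x}}_{t+1|t}=A\bar{\rv{x}}_{t|t}+B\rv{u}_t$. The design in \cite{source} has $\Lambda=\Delta\mathbb{Z}^m$, a cubic cell, and a dither uniform on that cell.

A \textit{dither-blind coder} maps $\rv{q}_t$ one-to-one to a word $\rv{a}_t$ in a prefix-free set. The map and the set may depend on $(t,\rv{q}^{t-1},\rv{d}^{t-1})$, but not on $\rv{d}_t$. The coder is \textit{fixed} if they depend on none of these. A fixed coder satisfies the time-invariant prefix constraint of \cite{source}. The bitrate is
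\[
\mathcal{L}=\limsup_{T\to\infty}\frac1T\sum\nolimits_{t=0}^{T-1}\EE[\ell(\rv{a}_t)].
\]
Let $\mathcal{L}_{\mathrm{lat}}(\gamma)$ be its infimum over designs and dither-blind coders.

Write $L=AJ$, $R=A-LC$, and $\rv{v}_t=\rv{q}_t-\rv{d}_t-C\rv{e}_t$. The next lemma collects standard facts.

\begin{lemma}\label{lem:loop}
In every design, the $\rv{v}_t$ are IID, uniform on $-\cV$, and independent of $(\rv{x}_0,\{\rv{w}_t\})$. Moreover,
\begin{equation}\label{eq:rec}
\rv{e}_{t+1}=R\rv{e}_t-L\rv{v}_t+\rv{w}_t,
\end{equation}
$R$ is stable, $\EE[\rv{e}_t\rv{e}_t^{\tp}]\to P_+$, and the control cost is at most $\gamma$.
\end{lemma}
\begin{proof}
For each fixed $y$, $[y+\rv{d}_t]$ is uniform on $\cV$. Hence $\rv{v}_t=-[C\rv{e}_t+\rv{d}_t]$ is uniform on $-\cV$ given $\rv{x}_0$, all the process noise, and $\rv{d}^{t-1}$. Substitution gives (\ref{eq:rec}). Equation (\ref{eq:C}) gives the Kalman filter identities
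\begin{align}
P_+-P&=J(CP_+C^{\tp}+N)J^{\tp},\label{eq:k1}\\
P_+&=RP_+R^{\tp}+LNL^{\tp}+W.\label{eq:k2}
\end{align}
Since $W\succ0$, (\ref{eq:k2}) shows that $R$ is stable, so the covariance converges to $P_+$. The control cost depends only on the second moments of $\{\rv{v}_t\}$. It therefore equals its value for Gaussian measurement noise, which is $\Tr(\Theta P)+\Tr(WS)$ \cite[Section III]{jsait}.
\end{proof}

\section{Achievability Architecture}
Suppose that the dither is uniform on $\cV$ and that the input has standard deviation $\sigma\ll1$ relative to the quantization noise. The output is then zero unless the input pushes the dither out of the cell. For a nearly round cell in dimension $k$, this has probability about $\sigma\sqrt{k}$. Reporting the event costs about $\ln(1/\sigma)$ nats, and naming the new cell costs about $k$. The cost per dimension is thus about
\[
\sigma\bigl(\sqrt{k}+\ln(1/\sigma)/\sqrt{k}\bigr),
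\]
which suggests taking $k\approx\ln(1/\sigma)$. To make this precise, we first construct the cells.

\begin{lemma}\label{lem:cell}
There is an absolute constant $c_0$ such that, for every $k\ge1$, some lattice in $\mathbb{R}^k$ has a Voronoi cell with
\[
\sqrt{k}\,\mathcal{B}^k\subset\cV\subset c_0\sqrt{k}\,\mathcal{B}^k,\qquad N\preceq c_0^2I.
\]
\end{lemma}
\begin{proof}
For $k<32$ take $2\sqrt{k}\,\mathbb{Z}^k$. For $k\ge32$, draw $\Lambda$ from the invariant probability measure on lattices with unit cell volume. Siegel's theorem \cite{siegel} states that $\EE\sum_{\lambda\in\Lambda\setminus\{0\}}f(\lambda)=\int f$ for integrable $f$.

Let $r_k=\Theta(\sqrt{k})$ be the radius of a ball of unit volume, and set $\mu(y)=(\lVert y\rVert/r_k)^k$. Given $\Lambda$, let $\rv{\xi}$ be uniform on its Voronoi cell. Following \cite{ord}, count the lattice points in $\rv{\xi}+\mathcal{S}$, where $\mathcal{S}$ is the centered ball of volume $x$. The count has mean $x$ and second moment
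\[
\EE\sum\nolimits_{\lambda\in\Lambda}\vol(\mathcal{S}\cap(\mathcal{S}+\lambda))=x+x^2.
\]
By the Cauchy--Schwarz inequality, it vanishes with probability at most $1/(1+x)$. Thus $\PP[\mu(\rv{\xi})>x]\le1/(1+x)$, and so $\EE\sqrt{\mu(\rv{\xi})}\le\pi/2$. The probability that $\Lambda$ has a nonzero vector of norm at most $r_k/2$ is at most $2^{-k}$. Since $\pi/4+2^{-k}<1$, we can fix a lattice that has no such vector and satisfies $\EE\sqrt{\mu(\rv{\xi})}\le2$.

Its cell contains $(r_k/4)\mathcal{B}^k$. The set $\{y\in\cV:\mu(y)\le25\}$ has volume at least $3/5$. Hence every point is, modulo $\Lambda$, a sum of two points of this set. It follows that $\cV\subset3r_k\mathcal{B}^k$.

Finally, let $\nu$ be a unit vector. Apply the inequality $a\le b+a^4/b^3$ with $a=(\nu^{\tp}y)^2$ and $b=\sqrt{1+\mu(y)}$. In polar coordinates,
\begin{align*}
\nu^{\tp}N\nu&\le3+\int_{\mathbb{R}^k}\frac{(\nu^{\tp}y)^8\,dy}{(1+\mu(y))^{3/2}}\\
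&\le3+\frac{105\,r_k^8}{k^4}\int_0^\infty\frac{x^{8/k}\,dx}{(1+x)^{3/2}}=O(1).
\end{align*}
Scaling by $4\sqrt{k}/r_k=O(1)$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:upper}
For every plant and every $\gamma>\Tr(WS)$, there are a design with $n=m$ and a fixed coder such that
\begin{equation}\label{eq:upper}
\mathcal{L}\le\cR+O\Bigl(1+\sqrt{m\cR\ln(2+m/\cR)}\Bigr).
\end{equation}
The cell is a Voronoi cell and the dither is uniform on it. If $\cR=0$, the square root is read as zero.
\end{theorem}
\begin{proof}
Fix a feasible $P$, and write
\[
P_+^{1/2}(P^{-1}-P_+^{-1})P_+^{1/2}=U^{\tp}\operatorname{diag}(s_1,\dots,s_m)U
\]
with $U$ orthogonal. The objective in (\ref{eq:R}) is $\cR_P=\frac12\sum_i\log_2(1+s_i)$. Define $\omega(s)=\sqrt{\bar s\ln(1/\bar s)}$, where $\bar s=\min\{s,1/4\}$. This function is concave and nondecreasing.

For each $j\ge1$, divide the indices with $4^{-j-1}<s_i\le4^{-j}$ into blocks of size $j$ and at most one smaller block. Give each block the lattice of Lemma~\ref{lem:cell}. Give each remaining index its own block with lattice $\mathbb{Z}$. Let $\Lambda$ be the product, so that $N$ is block diagonal, and set
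\[
C=N^{1/2}\operatorname{diag}(\sqrt{s_1},\dots,\sqrt{s_m})\,UP_+^{-1/2}.
\]
Then (\ref{eq:C}) holds, and the covariance of $C\rv{e}_t$ tends to $N^{1/2}\operatorname{diag}(s_i)N^{1/2}$.

We assign to each block a subprobability mass function $\pi$ on its lattice. Call $\limsup_t\EE[-\ln\pi(\rv{q})]$ the cost of the block, where $\rv{q}$ is its output at time $t$. By Kraft's inequality, applied to the product of these functions, one fixed code has bitrate at most $1$ plus the total cost in bits.

Consider a block of size $k\le j$ in class $j$, with input $\rv{y}$ and cell $\cV$. The limiting covariance of $\rv{y}$ is at most $4^{-j}c_0^2I$. Let $\nu$ be the outward normal on $\partial\cV$. The divergence theorem gives
\[
k\vol(\cV)=\int_{\partial\cV}\nu^{\tp}x\ \ge\sqrt{k}\operatorname{area}(\partial\cV).
\]
A translation by $y$ moves a volume of at most $\int_{\partial\cV}|\nu^{\tp}y|$ out of $\cV$. Hence $\PP[\rv{q}\ne0]$ has limit superior at most $c_0\sqrt{k}\,2^{-j}$. The same bound holds for $\EE\lVert\rv{y}\rVert$. Set
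\[
\pi(0)=1-2^{-j},\qquad\pi(\lambda)=2^{-j}e^{-k-\sqrt{k}\lVert\lambda\rVert}\quad(\lambda\ne0).
\]
The balls $\lambda+\sqrt{k}\,\mathcal{B}^k$ are disjoint, so
\[
\sum_\lambda e^{-k-\sqrt{k}\lVert\lambda\rVert}\le\frac{\int e^{-\sqrt{k}\lVert x\rVert}dx}{\vol(\sqrt{k}\,\mathcal{B}^k)}=\frac{k!}{k^k}\le1.
\]
Thus $\pi$ has mass at most one. Since $\lVert\rv{q}\rVert\le\lVert\rv{y}\rVert+2c_0\sqrt{k}$,
\begin{multline*}
\EE[-\ln\pi(\rv{q})]\le2^{1-j}+(j+k+2c_0k)\,\PP[\rv{q}\ne0]\\+\sqrt{k}\,\EE\lVert\rv{y}\rVert.
\end{multline*}
The block therefore costs $O(2^{-j}j^{3/2})$. A full block costs $O(\omega(s_i))$ for each of its indices $i$. The smaller blocks together cost $O(\sum_j2^{-j}j^{3/2})=O(1)$.

If $s_i=0$, the output is always zero and costs nothing. If $s_i>1/4$, take $\pi(\lambda)\propto e^{-|\lambda|/\sqrt{1+s_i}}$. The normalizer is at most $3\sqrt{1+s_i}$, and $\limsup\EE|\rv{q}|\le1+\sqrt{s_i/12}$. The cost is at most $\frac12\ln(1+s_i)+O(\omega(s_i))$.

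In total, $\mathcal{L}\le\cR_P+O(1+\sum_i\omega(s_i))$. Since $\bar s\le\log_2(1+s)$, concavity gives
\[
\sum\nolimits_i\omega(s_i)\le m\,\omega(2\cR_P/m)\le\sqrt{2m\cR_P\ln(2+m/\cR_P)}.
\]
Choosing $\cR_P$ close enough to $\cR$ proves (\ref{eq:upper}).
\end{proof}

\section{Lower Bound}\label{sec:lower}
Applying $N^{-1/2}$ to $\Lambda$, $\cV$, $\rv{d}_t$, and $C$ changes neither the bitrate nor the control cost. From now on we assume $N=I$.

We first consider a single use of the quantizer. Let $\Pi$ be an orthogonal projection of rank $k\ge1$ in $\mathbb{R}^n$. Let $\rv{z}\sim\mathcal{N}(0,\Pi)$, and let $\rv{\xi}$ be independent of $\rv{z}$ and uniform on $\cV$. For $r>0$, put $\rv{p}_r=\QL(\rv{\xi}+r\rv{z})$ and define
\begin{gather*}
E(r)=H(\rv{p}_r),\\
F(r)=H(\rv{p}_r|\rv{z}),\qquad G(r)=H(\rv{p}_r|\rv{\xi}).
\end{gather*}
These are finite, because $\rv{p}_r$ is lattice valued with finite second moment. Our main technical result is the next lemma, which we prove in Section~\ref{sec:proof}.

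\begin{lemma}\label{lem:main}
Let $0<\sigma\le1/2$. Suppose that $F(r)\le\eta$ for all $r\le\sigma$ and that $E(\sigma^2)\le\eta$. Then
\begin{align}
\eta&\ge c\,k\sigma\sqrt{\ln(1/\sigma)},\label{eq:main1}\\
\eta&\ge c\,k\min\{1,\sigma\sqrt{k/\delta}\}.\label{eq:main2}
\end{align}
\end{lemma}

To apply it, we need the quantizer input to have a Gaussian component in many directions. Choose state coordinates in which $W=I$. Assume $\Theta\succ0$, with least eigenvalue $\theta$ and condition number $\kappa$. Define
\[
D=\frac{\gamma-\Tr S}{m\theta}.
\]
Every feasible $P$ has $\Tr P\le mD$. We assume that
\begin{equation}\label{eq:slow}
D\ge2,\qquad\lVert A-I\rVert\le\frac{1}{100D}.
\end{equation}
Roughly, $D$ is the number of samples over which the process noise builds up to the tolerated error. Condition (\ref{eq:slow}) says that the open-loop dynamics do little in that time.

Let $\Gamma=\sum_{j\ge0}R^j(R^j)^{\tp}$. By (\ref{eq:rec}), this is the part of $P_+$ that is due to the process noise.

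\begin{lemma}\label{lem:gauss}
Assume (\ref{eq:slow}). Let $k=\lceil m/8\rceil$ and $\sigma=1/(100\sqrt{D})$. For every design, there is an orthogonal projection $\Pi$ of rank $k$ such that
\[
C\Gamma C^{\tp}\succeq2\sigma^2\Pi,\qquad CC^{\tp}\succeq\sigma^4\Pi.
\]
\end{lemma}
\begin{proof}
By (\ref{eq:slow}),
\[
\Tr(P_+-P)=m+\Tr((A^{\tp}A-I)P)\le1.03m.
\]
Thus (\ref{eq:k1}) gives $\Tr(LL^{\tp})\le2m$, so $\mathrm{sv}_k(L)\le4$. Also, (\ref{eq:k2}) gives $\Tr\Gamma\le\Tr P_+\le2mD$.

Let $M=LC\Gamma A^{\tp}$. Expanding $\Gamma=R\Gamma R^{\tp}+I$ gives
\[
M+M^{\tp}\succeq I-(\Gamma-A\Gamma A^{\tp}).
\]
The singular values of $\Gamma-A\Gamma A^{\tp}$ sum to at most $\lVert A-I\rVert(1+\lVert A\rVert)\Tr\Gamma\le m/16$. At most $k-1$ of them exceed $1/2$. Therefore $x^{\tp}Mx\ge\lVert x\rVert^2/4$ on a subspace of dimension $m-k+1$, and $\mathrm{sv}_{m-k+1}(M)\ge1/4$.

At most $k-1$ eigenvalues of $\Gamma$ exceed $16D$. Replace them by zero to obtain $\Gamma'$, and let $M'=LC\Gamma'A^{\tp}$. Then $\mathrm{sv}_{m-2k+2}(M')\ge1/4$. Since $2k-1\le m-2k+2$, Weyl's inequality for products gives
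\begin{align*}
\tfrac14\le\mathrm{sv}_{2k-1}(M')&\le\mathrm{sv}_k(L)\,\mathrm{sv}_k(C\Gamma'^{1/2})\,\lVert\Gamma'^{1/2}A^{\tp}\rVert\\
&\le4\sqrt{17D}\ \mathrm{sv}_k(C\Gamma'^{1/2}).
\end{align*}
So $C\Gamma'C^{\tp}\succeq\Pi/(4352D)$ for some $\Pi$ of rank $k$. The two claims follow from $\Gamma'\preceq\Gamma$ and $\Gamma'\preceq16DI$.
\end{proof}

\begin{theorem}\label{thm:lower}
Assume $W=I$, $\Theta\succ0$, and (\ref{eq:slow}). For every design and every dither-blind coder, $\mathcal{L}\ge1$ and
\begin{align}
\mathcal{L}&\ge c\,m\sqrt{(\ln D)/D},\label{eq:low1}\\
\mathcal{L}&\ge c\,m\min\{1,\sqrt{m/(D\delta)}\}.\label{eq:low2}
\end{align}
If the lattice and cell are cubic and the dither is uniform on the cell, then also
\begin{equation}\label{eq:low3}
\mathcal{L}\ge c\,m(\ln D)/\sqrt{D}.
\end{equation}
\end{theorem}
\begin{proof}
Take $k$, $\sigma$, and $\Pi$ from Lemma~\ref{lem:gauss}, and let $\eta_t=2H(\rv{q}_t|\rv{q}^{t-1},\rv{d}^{t-1})$. Kraft's inequality gives $\EE[\ell(\rv{a}_t)]\ge\eta_t/2$. We show that $\eta_t$ satisfies the hypotheses of Lemma~\ref{lem:main} for all large $t$.

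Fix $y\in\mathbb{R}^n$ and let $\rv{q}^{\pm}=\QL(y+\rv{d}_t\pm r\rv{z}/2)$, with $\rv{z}$ independent of $\rv{d}_t$. Then
\[
\rv{q}^+-\rv{q}^-=\QL([y+\rv{d}_t-r\rv{z}/2]+r\rv{z}).
\]
The bracketed vector is uniform on $\cV$ and independent of $\rv{z}$. Hence $(\rv{q}^+-\rv{q}^-,\rv{z})$ has the law of $(\rv{p}_r,\rv{z})$. By the symmetry of $\rv{z}$,
\begin{equation}\label{eq:sym}
E(r)\le2H(\rv{q}^+),\qquad F(r)\le2H(\rv{q}^+|\rv{z}).
\end{equation}

By Lemma~\ref{lem:loop}, $\rv{e}_t$ is the sum of $\sum_{j<t}R^j\rv{w}_{t-1-j}$ and an independent vector. For large $t$, the first summand has covariance at least $\Gamma/2$. So for any $r\le\sigma$ we can write $C\rv{e}_t=\rv{y}+r\rv{z}/2$ with $\rv{y}$, $\rv{z}$, and $\rv{d}_t$ independent, enlarging the probability space if needed. Given $C\rv{e}_t$, the output $\rv{q}_t$ is independent of $(\rv{q}^{t-1},\rv{d}^{t-1})$. Thus (\ref{eq:sym}) gives
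\begin{equation}\label{eq:genie}
\eta_t\ge2H(\rv{q}_t|C\rv{e}_t)=2H(\rv{q}_t|\rv{y},\rv{z})\ge F(r).
\end{equation}

Next, we split only the term $C\rv{w}_{t-1}$, whose covariance is $CC^{\tp}$. This gives $C\rv{e}_t=\rv{y}+\sigma^2\rv{z}/2$, where now $(\rv{z},\rv{d}_t)$ is independent of $(\rv{y},\rv{q}^{t-1},\rv{d}^{t-1})$. By (\ref{eq:sym}),
\[
\eta_t\ge2H(\rv{q}_t|\rv{y})\ge E(\sigma^2).
\]
Lemma~\ref{lem:main} now yields (\ref{eq:low1}) and (\ref{eq:low2}). The second splitting also shows that $\rv{q}_t$ has unbounded support given the past. No codeword can then be empty, so $\mathcal{L}\ge1$.

For (\ref{eq:low3}), the normalization $N=I$ makes the step size $\Delta=\sqrt{12}$. Given $C\rv{e}_t$, the coordinates of $\rv{q}_t$ are independent. The entropy of the $i$th is the binary entropy of $\rho_i/\Delta$, where $\rho_i$ is the distance from the $i$th input to $\Delta\mathbb{Z}$. For large $t$, that input has an independent Gaussian component of standard deviation $\sigma_i=\sigma\sqrt{\Pi_{ii}}$. If $\sigma_i>0$, its density modulo $\Delta$ is at most $1/(\sqrt{2\pi}\sigma_i)+1/\Delta\le1/\sigma_i$. Hence $\rho_i\ge\sigma_i/4$ with probability at least $1/2$. Since $\sum_i\sqrt{\Pi_{ii}}\ge\Tr\Pi=k$,
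\[
H(\rv{q}_t|C\rv{e}_t)\ge\sum\nolimits_i\frac{\sigma_i}{28}\ln\frac1\sigma\ge\frac{k\sigma}{28}\ln\frac1\sigma.
\]
The first inequality in (\ref{eq:genie}) completes the proof.
\end{proof}

\begin{corollary}\label{cor:order}
Assume $W=I$, $\Theta\succ0$, and (\ref{eq:slow}). Then $m/(3D)\le\cR\le\kappa m/D$, and
\[
\mathcal{L}_{\mathrm{lat}}(\gamma)\asymp1+\sqrt{m\cR\ln(2+m/\cR)},
\]
where the implied constants depend only on $\kappa$. The same holds if only fixed coders are allowed.
\end{corollary}
\begin{proof}
For $P=(D/\kappa)I$, (\ref{eq:slow}) gives $0\prec P_+-P\preceq1.03I$. This $P$ is feasible, so $\cR\le\kappa m/D$. For any feasible $P$, Minkowski's determinant inequality gives
\[
\Bigl(\frac{\det P_+}{\det P}\Bigr)^{1/m}\ge|\det A|^{2/m}+\frac{m}{\Tr P}\ge1+\frac{0.98}{D},
\]
so $\cR\ge m/(3D)$. Now combine Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

For example, $A=B=W=Q=\Phi=I$ gives $\Theta=I$ and $\cR=\frac m2\log_2(1+1/D)$. With $D=m\ge2$, we have $\cR<1$, while $\mathcal{L}_{\mathrm{lat}}$ has order $\sqrt{m\ln m}$.

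\section{Proof of Lemma~\ref{lem:main}}\label{sec:proof}
The proof has two ingredients. Lemma~\ref{lem:scale} shows that $E(r)/r$ gains an amount governed by $G(r)/r$ each time $r$ is halved. Lemma~\ref{lem:product} shows that $F(r)/r$ and $G(r)/r$ cannot both be small. If $F(r)/r$ is small, then $G(r)/r$ is large at about $\ln(1/\sigma)$ scales, and the gains add up.

Throughout, differential entropies of $\rv{z}$ and its copies are taken in the range of $\Pi$. We repeatedly use the identity
\begin{equation}\label{eq:cocycle}
\QL(y+x)-\QL(y)=\QL([y]+x).
\end{equation}
We also use the fact that if $\rv{y}$ is independent of $\rv{\xi}$, then $[\rv{\xi}+f(\rv{y})]$ is uniform on $\cV$ and independent of $\rv{y}$, for any measurable $f$.

\begin{lemma}\label{lem:scale}
The function $G$ is nondecreasing. For all $r>0$,
\begin{align}
G(r)&\le\delta+kr^2/2,\label{eq:Gup}\\
F(2r)&\le2F(r),\label{eq:sub}\\
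G(r)\le E(r)&\le F(r)+G(r/\sqrt2),\label{eq:step}\\
2E(\sqrt5r)-E(2\sqrt5r)&\ge\tfrac1{17}\bigl(G(2r)-G(r)\bigr).\label{eq:double}
\end{align}
\end{lemma}
\begin{proof}
The vector $\rv{p}_r-\rv{\xi}=r\rv{z}-[\rv{\xi}+r\rv{z}]$ determines both $\rv{p}_r$ and $\rv{\xi}$. This gives the formula of \cite{zf92},
\[
G(r)=I(\rv{z};\rv{p}_r,\rv{\xi})=h(\rv{\xi}+r\rv{z})-h(\rv{\xi}).
\]
Monotonicity follows, and the Gaussian maximum entropy bound gives (\ref{eq:Gup}). By (\ref{eq:cocycle}), $\rv{p}_{2r}$ is the sum of two variables that each have the law of $\rv{p}_r$ given $\rv{z}$. This proves (\ref{eq:sub}).

Let $\rv{z}_1,\rv{z}_2$ be copies of $\rv{z}$, independent of each other and of $\rv{\xi}$. For $r_1,r_2>0$ and $0<\alpha<1$, put
\[
\rv{b}_i=\QL(\rv{\xi}+r_i\rv{z}_i),\qquad\rv{y}=\sqrt{\alpha}\,\rv{z}_2-\sqrt{1-\alpha}\,\rv{z}_1.
\]
Given $(\rv{\xi},\rv{b}_1,\rv{b}_2)$, the vectors $\rv{z}_1$ and $\rv{z}_2$ remain independent. Their conditional entropies are $h(\rv{z})-G(r_i)$. Lieb's form of the entropy power inequality \cite{lieb,rioul} states that
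\[
h(\sqrt\alpha\,\rv{x}+\sqrt{1-\alpha}\,\rv{x}')\ge\alpha h(\rv{x})+(1-\alpha)h(\rv{x}')
\]
for independent vectors with densities and finite second moments. We apply it conditionally. Since $h(\rv{y}|\rv{\xi})=h(\rv{z})$, we obtain
\begin{equation}\label{eq:epi}
I(\rv{y};\rv{b}_1,\rv{b}_2|\rv{\xi})\le\alpha G(r_2)+(1-\alpha)G(r_1).
\end{equation}

First take $r_1=r_2=r/\sqrt2$ and $\alpha=1/2$. By (\ref{eq:cocycle}), $(\rv{b}_2-\rv{b}_1,\rv{y})$ has the law of $(\rv{p}_r,\rv{z})$. As $\rv{y}$ is independent of $\rv{\xi}$,
\begin{align*}
E(r)-F(r)&=I(\rv{y};\rv{b}_2-\rv{b}_1)\\
&\le I(\rv{y};\rv{b}_1,\rv{b}_2|\rv{\xi})\le G(r/\sqrt2).
\end{align*}
Conditioning gives $G\le E$, so (\ref{eq:step}) holds.

Now take $r_1=r$, $r_2=2r$, and $\alpha=16/17$. The three points
\[
\rv{\xi}+r\rv{z}_1,\qquad\rv{\xi}+2r\rv{z}_2,\qquad\rv{\xi}+\sqrt{17}\,r\rv{y}
\]
form an arithmetic progression. Its step is $2r\rv{z}_2-r\rv{z}_1\sim\mathcal{N}(0,5r^2\Pi)$. Let $\rv{b}_3$ be the quantization of the third point. By (\ref{eq:cocycle}), both $\rv{b}_2-\rv{b}_1$ and $\rv{b}_3-\rv{b}_2$ have entropy $E(\sqrt5r)$, and their sum has entropy $E(2\sqrt5r)$. Since $\rv{b}_3$ is a function of $(\rv{\xi},\rv{y})$,
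\begin{align*}
2E(\sqrt5r)&-E(2\sqrt5r)\ge H(\rv{b}_2-\rv{b}_1|\rv{b}_3-\rv{b}_1)\\
&\ge H(\rv{b}_2|\rv{b}_1,\rv{\xi},\rv{y})\\
&=G(2r)-I(\rv{y};\rv{b}_2|\rv{b}_1,\rv{\xi})\\
&\ge G(2r)-\tfrac{16}{17}G(2r)-\tfrac1{17}G(r).
\end{align*}
The equality holds because $\rv{b}_1$ and $\rv{b}_2$ are independent given $\rv{\xi}$. The last line follows from (\ref{eq:epi}). This is (\ref{eq:double}).
\end{proof}

\begin{lemma}\label{lem:product}
If $G(r)\le k/2$, then $F(r)G(r)\ge k^2r^2/32$.
\end{lemma}
\begin{proof}
We begin with a change of variables. Let $\rv{y}\in\mathbb{R}^k$ have a conditional density given a side variable $\rv{s}$. Let $V\in\mathbb{R}^k$ be a function of $(\rv{y},\rv{s})$ whose $i$th coordinate $V_i$ depends only on $(y_1,\dots,y_i,s)$. Suppose that, with its other arguments fixed, $V_i$ is finite and nondecreasing in $y_i$ on an interval that almost surely contains $\rv{y}_i$. Let $\dot V_i$ be its derivative there. If $\tau>0$ and $\EE\lVert V\rVert^2\le k\tau$, then
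\begin{equation}\label{eq:cov}
h(\rv{y}|\rv{s})+\sum\nolimits_i\EE\ln\dot V_i\le\tfrac k2\ln(2\pi e\tau),
\end{equation}
provided the terms on the left are finite.

To see this, let $\varphi_\tau$ be the $\mathcal{N}(0,\tau)$ density. Monotonicity gives $\int\varphi_\tau(V_i)\dot V_i\,dy_i\le1$ over the interval. Integrating in the order $y_k,\dots,y_1$ shows that $\prod_i\varphi_\tau(V_i)\dot V_i$, extended by zero, is a subprobability density for each $s$. Gibbs' inequality then gives (\ref{eq:cov}).

Rotate so that $\Pi$ projects onto the first $k$ coordinates, and regard $\rv{z}$ as a vector in $\mathbb{R}^k$. Let $\rv{\zeta}$ and $\rv{\zeta}'$ be the first $k$ coordinates of $\rv{\xi}$ and $[\rv{\xi}+r\rv{z}]$. They have the same bounded, compactly supported density $f$, with covariance $I$. Each of them is independent of $\rv{z}$, and
\[
\rv{\zeta}'=\rv{\zeta}+r\rv{z}-\Pi\rv{p}_r.
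\]

Let $\psi$ be the Knothe map from $f$ to $\mathcal{N}(0,I)$. That is, $\psi_i(y)$ is the standard normal quantile of $\int_{-\infty}^{y_i}f(x|y_1,\dots,y_{i-1})\,dx$. It has the monotonicity required above, with almost everywhere derivative
\[
\dot\psi_i(y)=f(y_i|y_1,\dots,y_{i-1})/\varphi_1(\psi_i(y)).
\]
All marginals of $f$ are bounded with compact support. So each $\ln\dot\psi_i(\rv{\zeta})$ is integrable, and
\begin{equation}\label{eq:jac}
\sum\nolimits_i\EE\ln\dot\psi_i(\rv{\zeta})=\tfrac k2\ln(2\pi e)-h(\rv{\zeta})\ge0.
\end{equation}
Put $a=\EE\lVert\psi(\rv{\zeta}')-\psi(\rv{\zeta})\rVert^2/k\in[0,4]$.

Apply (\ref{eq:cov}) with $\rv{y}=\rv{\zeta}$, $\rv{s}=(\rv{z},\rv{p}_r)$, and $V=\psi(\rv{\zeta})+\psi(\rv{\zeta}')$. Here $\EE\lVert V\rVert^2=k(4-a)$ and $\dot V_i\ge2(\dot\psi_i(\rv{\zeta})\dot\psi_i(\rv{\zeta}'))^{1/2}$. By the equality in (\ref{eq:jac}), every positive $\tau\ge4-a$ satisfies
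\[
F(r)\ge h(\rv{\zeta})-h(\rv{\zeta}|\rv{z},\rv{p}_r)\ge\tfrac k2\ln(4/\tau).
\]
Hence
\begin{equation}\label{eq:Fa}
F(r)\ge ka/8.
\end{equation}

Next let $\beta>0$. Apply (\ref{eq:cov}) with $\rv{y}=\rv{z}$, $\rv{s}=(\rv{\xi},\rv{p}_r)$, and
\[
V=\psi(\rv{\zeta}')-\psi(\rv{\zeta})+\beta\rv{z}.
\]
Because $\rv{z}$ is independent of each of $\rv{\zeta}$ and $\rv{\zeta}'$, we have $\EE\lVert V\rVert^2=k(a+\beta^2)$. Also $\dot V_i=r\dot\psi_i(\rv{\zeta}')+\beta$. The function $x\mapsto\ln(re^x+\beta)$ is convex and increasing, so (\ref{eq:jac}) gives $\sum_i\EE\ln\dot V_i\ge k\ln(r+\beta)$. Therefore
\[
G(r)=h(\rv{z})-h(\rv{z}|\rv{\xi},\rv{p}_r)\ge\frac k2\ln\frac{(r+\beta)^2}{a+\beta^2}.
\]
Since $G(r)$ is finite, letting $\beta\to0$ shows that $a>0$. Taking $\beta=a/r$ gives
\[
r^2/a\le e^{2G(r)/k}-1\le4G(r)/k,
\]
where the last step uses $G(r)\le k/2$. Multiplying this lower bound on $G(r)$ by (\ref{eq:Fa}) proves the lemma.
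\end{proof}

We can now prove Lemma~\ref{lem:main}.

\begin{proof}
Lemma~\ref{lem:product} at $r=\sigma^2$ rules out $\eta=0$. By (\ref{eq:sub}),
\begin{equation}\label{eq:Fscale}
F(r)\le2^j\eta\quad\text{whenever } r\le2^j\sigma,\ j=0,1,\dots.
\end{equation}
Let $p=\lceil\frac14\log_2(1/\sigma)\rceil\ge1$. For $j\ge0$ define
\[
g_j=\frac{G(2^j\sigma)}{2^j\eta},\qquad \varepsilon_j=\frac{E(\sqrt5\,2^j\sigma)}{2^j\eta},\qquad T_j=\sum_{l\ge j}g_l.
\]
We will bound $T_{p+1}$ above by an absolute constant, and below by Lemma~\ref{lem:product}.

Start at $r=2\sigma$ and apply (\ref{eq:step}) a total of $8p+2$ times. The final argument of $G$ is at most $\sigma^2$, where $G\le\eta$. By (\ref{eq:Fscale}), the first two steps add at most $2\eta$ each, and the others at most $\eta$ each. Thus $G(2\sigma)\le(8p+5)\eta$, and
\begin{equation}\label{eq:g1}
g_1\le4p+3.
\end{equation}

Inequality (\ref{eq:double}) at $r=2^j\sigma$ reads
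\[
17(\varepsilon_j-\varepsilon_{j+1})\ge g_{j+1}-g_j/2.
\]
Fix $i\ge1$ and sum over $i-1\le j<l$. Dropping nonnegative terms and letting $l\to\infty$ gives $T_i\le34\varepsilon_{i-1}+g_{i-1}$. Since $G$ is nondecreasing, $g_{i-1}\le2g_i$. By (\ref{eq:step}) and (\ref{eq:Fscale}),
\[
E(\sqrt5\,2^{i-1}\sigma)\le2^{i+1}\eta+G(2^i\sigma),
\]
so $\varepsilon_{i-1}\le4+2g_i$. Altogether,
\[
T_i\le136+70g_i<\infty\qquad(i\ge1).
\]
Substituting $g_i=T_i-T_{i+1}$ turns this into
\[
T_{i+1}-136\le\tfrac{69}{70}(T_i-136).
\]
With (\ref{eq:g1}), we conclude that
\begin{equation}\label{eq:tail}
T_{p+1}\le136+70(4p+3)(69/70)^p\le c_1
\end{equation}
for an absolute constant $c_1$.

Suppose first that $c_14^p\eta>k/2$. Since $4^p\le4/\sqrt\sigma$, we get $\eta>k\sqrt\sigma/(8c_1)$, which implies (\ref{eq:main1}). Otherwise, (\ref{eq:tail}) gives $G(2^j\sigma)\le k/2$ for $p<j\le2p$. For these $j$, Lemma~\ref{lem:product} and (\ref{eq:Fscale}) give $g_j\ge k^2\sigma^2/(32\eta^2)$. Summing over them,
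\[
c_1\ge T_{p+1}\ge\frac{p\,k^2\sigma^2}{32\eta^2}.
\]
This again implies (\ref{eq:main1}).

For (\ref{eq:main2}), let $r=\max\{\sigma,\sqrt{\delta/k}\}$. We must show that $\eta\ge ck\sigma/r$. If $r>1/2$, this follows from (\ref{eq:main1}). If $r\le1/2$, then (\ref{eq:Gup}) gives $G(r)\le\frac32kr^2\le k/2$. Lemma~\ref{lem:product} then gives $F(r)\ge k/48$, while (\ref{eq:Fscale}) gives $F(r)\le2\eta r/\sigma$. Hence $\eta\ge k\sigma/(96r)$.
\end{proof}

\section{Conclusion}
For every plant, a change of lattice bounds the overhead of the architecture in \cite{source} by $O(1+\sqrt{m\cR\ln(2+m/\cR)})$ bits, with the code still fixed. This is $o(m)$ when $m\to\infty$ and $\cR=o(m)$. For well-conditioned plants that satisfy (\ref{eq:slow}), no choice of lattice, cell, dither, measurement matrix, or dither-blind coder improves the order. On those plants, memory in the lossless coder saves at most a constant factor.

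We have not optimized the constants, and the sharp constant in (\ref{eq:law}) is open. Assumption (\ref{eq:slow}) enters the proof of Theorem~\ref{thm:lower} only through Lemma~\ref{lem:gauss}. For plants with faster dynamics, a measurement matrix of low rank may suffice, and the optimal order for such plants remains to be found.

\begin{thebibliography}{99}
\bibitem{source} T. C. Cuvelier, T. Tanaka, and R. W. Heath, Jr., ``Time-invariant prefix-free source coding for MIMO LQG control,'' arXiv:2207.12614, 2022.
\bibitem{zf92} R. Zamir and M. Feder, ``On universal quantization by randomized uniform/lattice quantizers,'' \emph{IEEE Trans. Inf. Theory}, vol. 38, no. 2, 1992.
\bibitem{zf96} R. Zamir and M. Feder, ``On lattice quantization noise,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, no. 4, 1996.
\bibitem{ziv} J. Ziv, ``On universal quantization,'' \emph{IEEE Trans. Inf. Theory}, vol. 31, no. 3, 1985.
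\bibitem{silva} E. I. Silva, M. S. Derpich, and J. {\O}stergaard, ``A framework for control system design subject to average data-rate constraints,'' \emph{IEEE Trans. Autom. Control}, vol. 56, no. 8, 2011.
\bibitem{sdp} T. Tanaka, P. Mohajerin Esfahani, and S. K. Mitter, ``LQG control with minimum directed information: Semidefinite programming approach,'' \emph{IEEE Trans. Autom. Control}, vol. 63, no. 1, 2018.
\bibitem{tanaka} T. Tanaka, K. H. Johansson, T. Oechtering, H. Sandberg, and M. Skoglund, ``Rate of prefix-free codes in LQG control systems,'' in \emph{Proc. IEEE ISIT}, 2016.
\bibitem{kh} V. Kostina and B. Hassibi, ``Rate-cost tradeoffs in control,'' \emph{IEEE Trans. Autom. Control}, vol. 64, no. 11, 2019.
\bibitem{atay} E. U. Atay, V. Chandrasekaran, and V. Kostina, ``Rate-cost tradeoffs in nonlinear control,'' arXiv:2604.20369, 2026.
\bibitem{jsait} T. C. Cuvelier, T. Tanaka, and R. W. Heath, Jr., ``Time-invariant prefix coding for LQG control,'' arXiv:2204.00588, 2022.
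\bibitem{online} T. C. Cuvelier, T. Tanaka, and R. W. Heath, Jr., ``Online variable-length source coding for minimum bitrate LQG control,'' arXiv:2304.00593, 2023.
\bibitem{marco} D. Marco and D. L. Neuhoff, ``Entropy of highly correlated quantized data,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 5, 2010.
\bibitem{korw} G. Kindler, R. O'Donnell, A. Rao, and A. Wigderson, ``Spherical cubes and rounding in high dimensions,'' in \emph{Proc. IEEE FOCS}, 2008.
\bibitem{nr} A. Naor and O. Regev, ``An integer parallelotope with small surface area,'' \emph{J. Funct. Anal.}, vol. 285, 2023.
\bibitem{ord} O. Ordentlich, ``The Voronoi spherical CDF for lattices and linear codes: New bounds for quantization and coding,'' preprint, 2025.
\bibitem{rioul} O. Rioul, ``Yet another proof of the entropy power inequality,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 6, 2017.
\bibitem{siegel} C. L. Siegel, ``A mean value theorem in geometry of numbers,'' \emph{Ann. of Math.}, vol. 46, no. 2, 1945.
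\bibitem{lieb} E. H. Lieb, ``Proof of an entropy conjecture of Wehrl,'' \emph{Commun. Math. Phys.}, vol. 62, 1978.
\end{thebibliography}

\end{document}
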